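# The Number of Constant Rank Conditions Needed for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonlinear program, constant rank of one family of gradients, chosen from the first-order data at a feasible point, guarantees an error bound. We ask how many such families are needed for a Mathematical Program with Equilibrium Constraints (MPEC) with $m$ complementarity pairs. In the worst case the number is exactly $2^m$. This holds whether one wants the error bound, MPEC-Abadie, MPEC-Guignard, or M-stationarity of all nearby local minimizers. For the MPEC-Cone Continuity Property the number lies between $2^m$ and $3^m$. The lower bound already holds for quadratic systems with $O(m)$ variables and constraints. For M-stationarity at the reference point alone, we show that the number is unbounded in $m$, but we do not determine its growth. In the positive direction, if the gradients are Lipschitz and a Hölder error bound with a fixed exponent holds, polynomially many families guarantee MPEC-Abadie.

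## 1 Introduction

A constraint qualification (CQ) of constant rank type selects some families of active gradients and asks that their ranks, or their linear dependence, persist near a feasible point. For nonlinear programs (NLPs), Janin's condition [9] uses all families. The *Constant Rank of the Subspace Component* condition (CRSC) of Andreani, Haeser, Schuverdt and Silva [1] uses only one, which is read off from the gradients at the point. That one family is enough for the error bound [1, 8] and for cone continuity [2]. See [3] for a recent refinement.

Several conditions of this type exist for MPECs [5, 7, 8, 18]. Ramos [15] extended CRSC in two ways, with the aim of isolating the exact gradients whose properties must be preserved locally. His MPEC-RNNAMCQ uses one family, but it restricts the first-order data and can fail for affine constraints. His MPEC-CRSC holds for all affine systems, but it supplements the subspace component with an assumption, (H2), on a collection of families that can be exponentially large. This suggests the following question.

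> *Is there a better choice of subspace component that makes (H2) unnecessary? If not, how many families of gradients must a CQ for MPECs control?*

We answer this by counting over all possible ways of choosing the families from the first-order data. Our results are as follows.

1. With $m$ complementarity pairs, the worst-case number is exactly $2^m$ for the error bound, for MPEC-Abadie, for MPEC-Guignard, and for M-stationarity of all nearby local minimizers. The last property follows from any CQ for M-stationarity that has the local preservation property. For the MPEC-Cone Continuity Property (MPEC-CCP) of [16], the number is between $2^m$ and $3^m$ (Corollary 4.4).
2. For M-stationarity at the reference point alone, the number grows at least logarithmically in $m$ (Theorem 4.5). The true order remains open.
3. Suppose there are $n$ variables and $N$ active functions with Lipschitz gradients, and a Hölder error bound holds with exponent greater than $1/(k+2)$. Then fewer than $\binom{nN+k}{k}$ families guarantee MPEC-Abadie (Theorem 5.1).

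The exponential upper bounds in item 1 follow from known NLP results by decomposition. Such branchwise arguments are standard; see the piecewise RCPLD of Xu and Ye [18]. The main contribution is the matching lower bound, and we know of no earlier lower bound of this kind.

It is not enough to observe that there are $2^m$ branches, since a few rank conditions often control all of them. We construct $2^m$ degenerate systems with a common Jacobian at the origin, such that each family of gradients detects at most one of them.

Three ingredients are borrowed. Hiding a defect in one of exponentially many places is the method behind oracle lower bounds for matroids [10]. Here the competing matroids must come from Jacobians of smooth maps that agree to first order. Generic vectors in subspaces are handled by Rado's theorem [14, 13], as in [12]. Repeated squaring is the classical source of small Łojasiewicz exponents [11].

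Section 2 fixes notation and Section 3 defines rank lists and gives the upper bounds. Section 4 contains the lower bounds, Section 5 treats Hölder error bounds, and Section 6 concludes. Two rank computations are placed in the appendix.

## 2 Preliminaries and notation

We consider feasible sets
$$
\Omega=\{x\in\mathbb R^n:\ g(x)\le 0,\ h(x)=0,\ 0\le H_i(x)\perp G_i(x)\ge 0,\ i=1,\dots,m\},
$$
with $p$ inequalities, $q$ equalities and continuously differentiable functions. Thus $\Omega=F^{-1}(\Lambda)$, where
$$
F=(g,h,(H_i,G_i)_{i\le m}),\qquad \Lambda=\mathbb R^p_-\times\{0\}^q\times\mathcal C^m,\qquad \mathcal C=\{(a,b)\in\mathbb R^2_+:ab=0\}.
$$
Fix $x^*\in\Omega$. The *active functions* are the components of $F$ that vanish at $x^*$. The biactive set is $\mathcal J=\{i:H_i(x^*)=G_i(x^*)=0\}$.

We attach two kinds of NLP to $x^*$. Both keep $g\le0$ and $h=0$. For $i\notin\mathcal J$, both set the active member of the pair to zero and keep the other nonnegative. They differ on $\mathcal J$.

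- The *branch* $\sigma\in\{0,1\}^{\mathcal J}$ imposes $H_i=0\le G_i$ if $\sigma_i=0$, and $G_i=0\le H_i$ if $\sigma_i=1$.
- The *relaxation* $\tau\in\{0,1,*\}^{\mathcal J}$ imposes only $H_i=0$ if $\tau_i=0$, only $G_i=0$ if $\tau_i=1$, and $H_i,G_i\ge0$ if $\tau_i=*$.

Their linearized cones at $x^*$ are denoted by $L^\sigma$ and $L_\tau$, and we put $L=\bigcup_\sigma L^\sigma$. Every $L_\tau$ contains some $L^\sigma$.

Write the inequalities of relaxation $\tau$ in the form "$\le0$". Let $K_\tau(x)$ be the cone generated by the gradients at $x$ of its constraints that are active at $x^*$, with free coefficients on the equalities. Then $K_\tau(x^*)$ is the polar of $L_\tau$. The usual formula for the limiting normal cone to $\mathcal C$ (see [15, Section 2]) gives
$$
K(x):=\nabla F(x)^\top N_\Lambda(F(x^*))=\bigcup_\tau K_\tau(x).
$$
The point $x^*$ is *M-stationary* for an objective $f$ if $-\nabla f(x^*)\in K(x^*)$. Equivalently, $\langle\nabla f(x^*),\cdot\rangle\ge0$ on $L_\tau$ for some $\tau$.

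We study six properties of the constraints at $x^*$.

- **(EB)** Error bound: $\operatorname{dist}(x,\Omega)\le\kappa\operatorname{dist}(F(x),\Lambda)$ for some $\kappa$ and all $x$ near $x^*$.
- **(A)** MPEC-Abadie: $T_\Omega(x^*)=L$.
- **(G)** MPEC-Guignard: $T_\Omega(x^*)^\circ=L^\circ$.
- **(M)** The point $x^*$ is M-stationary for every $C^1$ objective that has a local minimum over $\Omega$ at $x^*$.
- **(LM)** Property (M) holds at every feasible point near $x^*$.
- **(CC)** MPEC-CCP: $\limsup_{x\to x^*}K(x)\subset K(x^*)$.

This form of (CC) agrees with [15, Definition 4.1], because $N_\Lambda(z)\subset N_\Lambda(F(x^*))$ for $z\in\Lambda$ near $F(x^*)$. It is standard that (EB) ⇒ (A) ⇒ (G), and (G) ⇒ (M) by [6]. Since (EB) persists at nearby feasible points, it also implies (LM).

The *subspace component* of an NLP at $x^*$ is the set of its active constraints whose gradients are orthogonal to its linearized cone. CRSC requires these gradients to have constant rank near $x^*$.

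**Lemma 2.1** ([8], [2]). *If an NLP with $C^1$ constraints satisfies CRSC at $x^*$, then it has an error bound at $x^*$. Moreover, the cone generated by the gradients at $x$ of the constraints active at $x^*$ is outer semicontinuous at $x=x^*$.*

We also need the defect form of Rado's theorem.

**Lemma 2.2** ([14, 13]). *For a finite family $(V_j)_{j\in I}$ of subspaces of $\mathbb R^n$,*
$$
\max_{v_j\in V_j}\ \operatorname{rank}\{v_j:j\in I\}=\min_{I'\subset I}\Big(\dim\sum_{j\in I'}V_j+|I\setminus I'|\Big).
$$

## 3 Rank lists

**Definition 3.1.** A *datum* $D$ consists of the dimensions $n,p,q,m$, the point $x^*$, the value $F(x^*)\in\Lambda$ and the matrix $\nabla F(x^*)$. A *realization* of $D$ is a $C^1$ map $F$ with these data.

A *family* is a set of indices of active functions, and a *rank list* is a collection of families. A realization *satisfies* the list if the gradients of each listed family have constant rank near $x^*$. The list *guarantees* a property (P) if every realization that satisfies the list has (P).

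**Definition 3.2.** Let $\ell_P(D)$ be the least number of families in a list that guarantees (P) at $D$. Let $\ell_P(m)$ be the maximum of $\ell_P(D)$ over all data with at most $m$ pairs, with $n,p,q$ arbitrary.

*Remark 1.* The list may depend on the datum in any way, and it need not be efficiently computable. Constant rank also implies the persistence of linear dependence. Hence lower bounds on $\ell_P$ apply to conditions such as (H2) of [15] and the MPEC versions of CPLD and RCPLD.

By Lemma 2.1, $\ell_P(0)\le1$ for all six properties. In general we have the following.

**Proposition 3.1.** *We have $\ell_P(m)\le2^m$ for (EB), (A), (G), (M) and (LM). Also, $\ell_{CC}(m)\le3^m$.*

*Proof.* List the subspace components of the branches. If the list is satisfied, every branch has an error bound by Lemma 2.1. Near $F(x^*)$, the set $\Lambda$ is the union of the polyhedra that define the branches. So for $x$ near $x^*$, the number $\operatorname{dist}(F(x),\Lambda)$ is the residual of some branch. The feasible set of that branch lies in $\Omega$. This gives (EB), and hence the other four properties.

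For (CC), list the subspace components of the relaxations. Each $K_\tau$ is then outer semicontinuous at $x^*$, and so is their finite union. □

## 4 Lower bounds

### 4.1 Error bounds, local M-stationarity and MPEC-CCP

**Theorem 4.1.** *For every $m\ge1$ there is a datum $D_m$ with $x^*=0$, $n=7m+1$, $p=13m$, $q=1$ and $m$ biactive pairs, together with realizations $F^\sigma$, $\sigma\in\{0,1\}^m$, of degree at most two, such that:*

*(a) for each family, there is at most one $\sigma$ for which its gradients under $F^\sigma$ fail to have constant rank near $0$;*

*(b) no $F^\sigma$ has any of the properties (EB), (A), (G), (LM), (CC).*

We first build blocks of functions whose unions have the desired rank behavior. We then turn the blocks into constraints.

The variables are
$$
y\in\mathbb R^m,\qquad w=(w_0,\dots,w_m),\qquad v_1,\dots,v_m\in\mathbb R^3,\qquad s_{i\beta}\in\mathbb R\quad(1\le i\le m,\ \beta\in\{0,1\}).
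$$
Put $\xi=(y,w)\in\mathbb R^{2m+1}$. Choose $3m+1$ vectors $a_{i\beta},b_0,b_1,\dots,b_m$ in $\mathbb R^m$, any $m$ of which are linearly independent.

Next choose matrices $E_1,\dots,E_m\in\mathbb R^{3\times(2m+1)}$, whose rows we regard as linear forms in $\xi$. We require
$$
\dim\big(W+\operatorname{span}\{\text{rows of }E_i:i\in U\}\big)=\min\{2m+1,\ \dim W+3|U|\}\tag{1}
$$
for every $U\subset\{1,\dots,m\}$ and every space $W$ spanned by some of the forms
$$
\langle a_{i\beta},y\rangle,\qquad w_i-\beta\langle b_i,y\rangle,\qquad \langle b_0,y\rangle,\qquad w_0 .
$$
There are finitely many such requirements, and each holds on a dense open set of matrices.

Let $\varphi:\mathbb R\to\mathbb R$ be smooth, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(t)\ne0$ for $t\neq0$. For the theorem we take $\varphi(t)=t^2$. Write $[\,\cdot\,]$ for the indicator of a statement, and define
$$
\Phi^\sigma_{i\beta}(x)=\begin{pmatrix}\langle a_{i\beta},y\rangle\\ w_i-\beta\langle b_i,y\rangle-[\beta=\sigma_i]\,\varphi(w_{i-1})\\ v_i-\beta E_i\xi\end{pmatrix}\in\mathbb R^5,\qquad h^\sigma(x)=\langle b_0,y\rangle-\varphi(w_m).
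$$
The values and Jacobians at $0$ do not depend on $\sigma$. For $\rho\in\{0,1\}^m$, put $T_\rho=\{(i,\rho_i):1\le i\le m\}$.

Consider the blocks indexed by $T_\rho$, as functions of the $5m+1$ variables $(\xi,v)$. At any point $x$, the kernel of their joint Jacobian is described by
$$
dy=0,\qquad dw_i=[\rho_i=\sigma_i]\,\varphi'(w_{i-1})\,dw_{i-1},\qquad dv_i=\rho_iE_i\,d\xi .\tag{2}
$$
It is therefore a line, spanned by a vector $d^\rho(x)$ with $dw_0=1$. Moreover,
$$
\langle\nabla h^\sigma(x),d^\rho(x)\rangle=-[\rho=\sigma]\prod_{i=0}^m\varphi'(w_i).\tag{3}
$$
Thus the nonlinearity reaches $h^\sigma$ only when $\rho=\sigma$. The vectors $a_{i\beta},b_i$ and the matrices $E_i$ serve to hide it from all other unions of blocks.

**Lemma 4.2.** *Let $T\subset\{1,\dots,m\}\times\{0,1\}$ with $T\ne T_\sigma$. Consider the components of $\Phi^\sigma_{i\beta}$ for $(i,\beta)\in T$, together with any subset of $\{h^\sigma,w_0\}$. Their gradients have constant rank near $0$.*

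The proof is in the appendix. A rank list may also use parts of blocks. The next lemma shows that this gives nothing more once each block is written in generic coordinates.

**Lemma 4.3.** *Let $A_1,\dots,A_r$ be matrices with $n$ columns, and let $\pi:\{1,\dots,N\}\to\{1,\dots,r\}$. For all $(c_1,\dots,c_N)$ in a dense open set, where $c_j$ has one entry for each row of $A_{\pi(j)}$, the following holds.*

*For every $I\subset\{1,\dots,N\}$ there is $J(I)\subset\{1,\dots,r\}$ with this property. If $\Psi_1,\dots,\Psi_r$ are $C^1$ maps with $\nabla\Psi_l(0)=A_l$, and $(\Psi_l)_{l\in J(I)}$ has constant rank near $0$, then so does $(\langle c_j,\Psi_{\pi(j)}\rangle)_{j\in I}$.*

*Proof.* Apply Lemma 2.2 to the row spaces of $A_{\pi(j)}$, $j\in I$. The maximum there is attained on a dense open set of coefficients, since it is certified by a nonzero minor. Intersect these sets over all $I$.

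For each $I$, choose a minimizing $I'$ and put $J(I)=\pi(I')$. Let $R(x)$ be the rank at $x$ of $(\langle c_j,\Psi_{\pi(j)}\rangle)_{j\in I}$. For $x$ near $0$,
$$
R(0)\le R(x)\le\operatorname{rank}\nabla(\Psi_l)_{l\in J(I)}(x)+|I\setminus I'|=R(0).
$$
The first inequality is lower semicontinuity of the rank. The last equality uses the constant rank assumption and Lemma 2.2. □

**Proof of Theorem 4.1.** Call a $6\times6$ matrix $C$ *admissible* if its last column has negative entries and the rows of its first five columns positively span $\mathbb R^5$. Admissible matrices form a nonempty open set. For such a matrix and any $\zeta\in\mathbb R^5$,
$$
C\binom{\zeta}{0}\le0\ \Longrightarrow\ \zeta=0,\qquad\qquad C\binom{\zeta}{t}<0\ \text{ for all large }t.\tag{4}
$$
Given admissible matrices $C_{i\beta}$, let $F^\sigma$ be the system
$$
\begin{aligned}
&0\le s_{i0}\perp s_{i1}\ge0, && w_0-s_{i0}-s_{i1}\le0 &&(1\le i\le m),\\
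&h^\sigma(x)=0, && C_{i\beta}\binom{\Phi^\sigma_{i\beta}(x)}{s_{i\beta}}\le0 &&(1\le i\le m,\ \beta\in\{0,1\}).
\end{aligned}\tag{5}
$$

We choose the $C_{i\beta}$ by Lemma 4.3. The blocks $\Psi_l$ are the $2m$ maps $(\Phi^\sigma_{i\beta},s_{i\beta})$ and the scalar functions $h^\sigma$, $s_{i\beta}$ and $w_0-s_{i0}-s_{i1}$. The coefficients of the scalar blocks can be normalized to $1$, since nonzero factors do not affect ranks. Only Jacobians at $0$ enter this choice. Hence the matrices $C_{i\beta}$, the sets $J(I)$ and the resulting datum $D_m$ are independent of $\sigma$.

*Proof of (a).* Fix a family $I$. Let $T$ be the set of indices $(i,\beta)$ for which the block $(\Phi^\sigma_{i\beta},s_{i\beta})$ belongs to $J(I)$. The gradients of the blocks in $J(I)$ span a space of the form $Z(x)+Y$, where:

- $Z(x)$ is spanned by the gradients of $\Phi^\sigma_{i\beta}$, $(i,\beta)\in T$, and possibly by $\nabla h^\sigma$;
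- $Y$ is a fixed subspace of the span of $\nabla w_0$ and the vectors $\nabla s_{i\beta}$.

Let $\Pi$ be the projection onto the $s$-coordinates. Since $\Pi Z(x)=0$,
$$
\dim(Z(x)+Y)=\dim\Pi Y+\dim\big(Z(x)+(Y\cap\mathbb R\nabla w_0)\big).
$$
By Lemma 4.2 this is constant near $0$ unless $T=T_\sigma$. The set $T$ depends only on $I$, so it equals $T_\sigma$ for at most one $\sigma$. Lemma 4.3 now gives (a).

*Proof of (b).* Fix $\sigma$ and consider the objective
$$
f(x)=\sum_{i=1}^m s_{i\sigma_i}-w_0 .
$$
We claim that $f\ge0$ on the feasible set of (5).

If some $s_{i\sigma_i}$ is positive, its partner vanishes. Then $w_0\le s_{i\sigma_i}$, and so $f\ge0$.

Otherwise, (4) gives $\Phi^\sigma_{i\sigma_i}(x)=0$ for every $i$. The first components give $y=0$. Then $h^\sigma(x)=0$ gives $w_m=0$. The equations $w_i=\varphi(w_{i-1})$ give successively $w_{m-1}=\dots=w_0=0$, and so $f=0$.

This proves the claim. Every feasible point with $f=0$, including the origin, is thus a global minimizer.

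For $\rho\in\{0,1\}^m$, define a direction $e^\rho_\pm$ as follows. Its $(\xi,v)$-part is $\pm d^\rho(0)$, its $s_{i\rho_i}$-coordinates are zero, and its $s_{i,1-\rho_i}$-coordinates equal a large positive number. By (2), (3) and (4), we have $e^\rho_\pm\in L^\rho$.

*Failure of (G), (A) and (EB).* The origin minimizes $f$, but $\langle\nabla f,e^\sigma_+\rangle=-1$. So $-\nabla f\in T_\Omega(0)^\circ\setminus L^\circ$. Thus (G) fails, and therefore so do (A) and (EB).

*Failure of (LM).* For $\eta>0$, let $x^\eta$ have $s_{i,1-\sigma_i}=\eta$ for every $i$, and all other coordinates zero. This point is feasible and minimizes $f$. Its active functions are $h^\sigma$, the $s_{i\sigma_i}$, and the rows of the blocks $(i,\sigma_i)$ in (5). Their gradients at $x^\eta$ equal those at $0$, and all of them are orthogonal to $e^\sigma_+$. Since $\nabla f$ is not orthogonal to $e^\sigma_+$, the point $x^\eta$ is not M-stationary. As $\eta$ is arbitrary, (LM) fails.

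*Failure of (CC).* Put $\omega=-\nabla w_0$. Every $L_\tau$ contains some $e^\rho_-$, and $\langle\omega,e^\rho_-\rangle=1$. Hence $\omega\notin K(0)$.

By the mean value theorem there are $t_k\to0$ with $\varphi'(t_k)\ne0$. Let $x^k$ have $w_0=\dots=w_m=t_k$ and all other coordinates zero. By (2) and (3), the gradients at $x^k$ of $h^\sigma$ and the $\Phi^\sigma_{i\sigma_i}$ span the whole $(\xi,v)$-space, which contains $\omega$.

For the relaxation $\tau=\sigma$, the cone $K_\tau(x^k)$ contains $\pm\nabla h^\sigma(x^k)$ and $\pm\nabla s_{i\sigma_i}$. By admissibility of $C_{i\sigma_i}$, it also contains the row space of each $\nabla\Phi^\sigma_{i\sigma_i}(x^k)$. Thus $\omega\in K(x^k)$ for all $k$, and (CC) fails. □

**Corollary 4.4.** *For every $m\ge1$,*
$$
\ell_{EB}(m)=\ell_A(m)=\ell_G(m)=\ell_{LM}(m)=2^m,\qquad 2^m\le\ell_{CC}(m)\le3^m .
$$

*Proof.* By Theorem 4.1(a), a list with fewer than $2^m$ families is satisfied by some $F^\sigma$. By (b), that list guarantees none of the five properties. Proposition 3.1 gives the upper bounds. □

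*Remark 2.* The datum $D_m$ has $N=15m+1$ active functions. The bound is therefore exponential in $N$ as well. Up to the constant in the exponent, the worst case is as bad as testing all $2^N$ families.

*Remark 3.* Higher derivatives and adaptive choices do not help. Take $\varphi(t)=e^{-1/t^2}$, with $\varphi(0)=0$. Every $F^\sigma$ then has the same Taylor series at $0$ as the affine realization of $D_m$.

Suppose a procedure knows this series and successively asks for the rank functions of families near $0$. If it accepts the affine realization after fewer than $2^m$ questions, it also accepts some $F^\sigma$, because it receives the same answers.

*Remark 4.* The lower bound concerns ranks of families of the given gradients. It does not restrict CQs that use other information, such as affinity of the constraints [17] or quasinormality [4].

### 4.2 M-stationarity at a single point

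Theorem 4.1 does not cover property (M). A different construction shows that no fixed number of families suffices for it either.

**Theorem 4.5.** *For every $k\ge3$, we have $\ell_M(3k)\ge\frac18\log_2(k/2)$.*

*Proof.* Take a variable $t$ and, for $j=1,\dots,k$, a group of variables $u_j,\gamma_j,\gamma'_j,r_j,r'_j$. The constraints of group $j$ are
$$
\begin{gathered}
0\le\alpha_j\perp\alpha'_j\ge0,\qquad0\le\gamma_j\perp r_j\ge0,\qquad0\le\gamma'_j\perp r'_j\ge0,\\
u_j\ge0,\qquad c_j:=\gamma_j+\gamma'_j+r_j+r'_j-t\le0,
\end{gathered}
$$
where $\alpha_j=\gamma_j+u_j$ and $\alpha'_j=\gamma'_j+u_j$. This affine system defines a datum at the origin with $3k$ pairs.

Each group has eight constraint functions, so a family meets a group in one of $2^8$ ways. Consider a list of $\ell$ families with $k>2\cdot2^{8\ell}$. Then there are three groups that each listed family meets in the same way. Number them $1,2,3$, and change four functions as follows:
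$$
\begin{aligned}
\alpha_1&=\gamma_1+u_1-\gamma_3^2, &\qquad \alpha_3&=\gamma_3+u_3+u_1^2+u_2^2,\\
\alpha'_2&=\gamma'_2+u_2-(\gamma'_3)^2, & \alpha'_3&=\gamma'_3+u_3+u_1^2+u_2^2 .
\end{aligned}\tag{6}
$$
The datum is unchanged. We verify in the appendix that the new system satisfies the list. It remains to show that (M) fails.

Let $f=2t+q_1+q_2+q_3$, where
$$
q_1=\gamma_1-r_1,\qquad q_2=\gamma'_2-r'_2,\qquad q_3=r_3+r'_3-\gamma_3-\gamma'_3 .
$$
At a feasible point each $q_j$ is at least $-t$. So $f<0$ would force all three $q_j$ to be negative. By complementarity, this gives
$$
\gamma_1=0,\qquad\gamma'_2=0,\qquad\gamma_3+\gamma'_3>0 .
$$
However, $\min\{\alpha_3,\alpha'_3\}=0$ gives $u_1=u_2=0$. Then $\alpha_1\ge0$ and $\alpha'_2\ge0$ give $\gamma_3=\gamma'_3=0$, a contradiction. Hence the origin minimizes $f$.

Now fix a relaxation $\tau$. We construct a direction in $L_\tau$ with $t=1$ and $q_1=q_2=q_3=-1$. Coordinates that are not mentioned are zero.

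- *Group 1.* If $\tau$ does not impose $r_1=0$, take $r_1=1$. Otherwise take $\gamma_1=-1$, with $u_1=0$ if $\tau$ imposes $\alpha'_1=0$ and $u_1=1$ if it does not.
- *Group 2.* Use the same rule with primed and unprimed symbols exchanged.
- *Group 3.* If $\tau$ imposes $\gamma_3=0$, take $r_3=-1$. Otherwise, if it imposes $\gamma'_3=0$, take $r'_3=-1$. In the remaining case, take $\gamma'_3=1$ if $\tau$ imposes $\alpha_3=0$, and $\gamma_3=1$ if it does not.

In each case the linearized constraints of $\tau$ hold, and the derivative of $f$ in this direction is $-1$. So the origin is not M-stationary.

A list that guarantees (M) must therefore have $k\le2\cdot2^{8\ell}$. □

## 5 Application: short lists under a Hölder error bound

The defect in $F^\sigma$ is of very high order. To see this, take $\varphi(t)=t^2$ and consider, for small $t>0$, the point
$$
y=0,\qquad w_i=t^{2^i},\qquad v_i=\sigma_iE_i\xi,\qquad s_{i\sigma_i}=0,\qquad s_{i,1-\sigma_i}=Mt,
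$$
with $M$ fixed and large. It violates only $h^\sigma=0$, and by the amount $t^{2^{m+1}}$. Its distance to $\Omega$ is at least $t/\|\nabla f\|$, where $f$ is the objective from the proof of Theorem 4.1. Thus no Hölder error bound holds with exponent above $2^{-m-1}$.

We now show that, for MPEC-Abadie, exponents tending to zero are unavoidable in exponential lower bounds of polynomial size.

**Theorem 5.1.** *Let $D$ be a datum with $n$ variables and $N$ active functions, and let $k\ge1$ be an integer. There is a list of at most $\binom{nN+k}{k}-1$ families with the following property. Suppose a realization of $D$ satisfies the list, has Lipschitz gradients near $x^*$, and satisfies*
$$
\operatorname{dist}(x,\Omega)\le\kappa\operatorname{dist}(F(x),\Lambda)^\theta\quad\text{near }x^*\tag{7}
$$
*for some $\kappa>0$ and $\theta>1/(k+2)$. Then it satisfies MPEC-Abadie at $x^*$.*

In particular, $nN$ families suffice when $\theta=1/2$, however many branches there are.

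*Proof.* Let $c=(c_1,\dots,c_N)$ be the active functions and let $A=\nabla c(x^*)$. For each branch $\sigma$, let $S_\sigma$ be its subspace component. Choose rows $B\subset S_\sigma$ and columns $Q$ such that $A_{BQ}$ is invertible and $|B|=\operatorname{rank}A_{S_\sigma}$. Put $B'=S_\sigma\setminus B$, and let $Q'$ be the set of remaining columns.

For a matrix $X$ near $A$, consider the Schur complement
$$
\Sigma_\sigma(X)=X_{B'Q'}-X_{B'Q}X_{BQ}^{-1}X_{BQ'},
$$
with the usual conventions for empty index sets. It is analytic in $X$. It vanishes exactly when $\operatorname{rank}X_{S_\sigma}=\operatorname{rank}A_{S_\sigma}$.

Take the Taylor polynomials of order $k$ at $A$ of all entries of all the $\Sigma_\sigma$. These are polynomials in the $nN$ entries of $X-A$ with zero constant term. Their span therefore has dimension at most $\binom{nN+k}{k}-1$. Choose entries whose Taylor polynomials form a basis of this span, and list the families $S_\sigma$ from which they come. The list depends only on $D$ and $k$.

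Every entry of every $\Sigma_\sigma$ is a linear combination of the chosen entries, up to an error $O(\|X-A\|^{k+1})$. For a realization that satisfies the list, the chosen entries vanish at $X=\nabla c(x)$ for $x$ near $x^*$. Since the gradients are Lipschitz,
$$
\Sigma_\sigma(\nabla c(x))=O(\|x-x^*\|^{k+1})\qquad\text{for every branch }\sigma.\tag{8}
$$

Fix $\sigma$, and let $d$ be in the relative interior of $L^\sigma$. Then $A_{S_\sigma}d=0$, and $d$ strictly satisfies the other linearized inequalities of the branch. The implicit function theorem gives a $C^1$ curve $x(t)$ with
$$
x(0)=x^*,\qquad x_{Q'}(t)=x^*_{Q'}+td_{Q'},\qquad c_B(x(t))=0,\qquad x'(0)=d .
$$
Differentiating $c_B(x(t))=0$ and using (8), we obtain
$$
\frac{d}{dt}c_{B'}(x(t))=\Sigma_\sigma(\nabla c(x(t)))\,d_{Q'}=O(t^{k+1}).
$$
Hence $c_{S_\sigma}(x(t))=O(t^{k+2})$. The remaining constraints of the branch hold for small $t>0$. By (7),
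$$
\operatorname{dist}(x(t),\Omega)=O(t^{(k+2)\theta})=o(t),
$$
so $d\in T_\Omega(x^*)$. The tangent cone is closed, so it contains $L^\sigma$ for every $\sigma$. The inclusion $T_\Omega(x^*)\subset L$ always holds. □

## 6 Conclusions

The single family of CRSC has no short counterpart for MPECs. Consider any CQ of constant rank type that accepts all affine systems. If it implies the error bound, MPEC-Guignard or MPEC-CCP, or is a locally preserved CQ for M-stationarity, then it must sometimes control $2^m$ families. The exponential size of assumption (H2) in MPEC-CRSC is therefore unavoidable. For MPEC-Abadie, a Hölder error bound with fixed exponent and Lipschitz gradients reduces the number to a polynomial.

Two questions remain open: the exact value of $\ell_{CC}(m)$ between $2^m$ and $3^m$, and whether $\ell_M(m)$ grows exponentially.

## Appendix

**Proof of Lemma 4.2.** Let $P$ be the set of indices $i$ for which $T$ contains at least one of $(i,0)$ and $(i,1)$. Let $U\subset P$ be the set for which it contains both. Put $n_0=m-|P|$ and $n_2=|U|$.

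The functions under consideration depend only on $\xi$ and $(v_i)_{i\in P}$. Their rank is therefore constant near $0$ if their gradients at $0$ are linearly independent, or if those gradients span the space of all these variables.

Let $\mathcal B$ consist of the linear parts of the first two components of the blocks in $T$, together with those of $h^\sigma$ and $w_0$ if they are included. Put $W=\operatorname{span}\mathcal B$.

For $i\in U$, subtract the two copies of $v_i-\beta E_i\xi$. This leaves $3|P|$ forms, each containing its own $v$-coordinate, and the rows of $E_i$ for $i\in U$. By (1), the rank at $0$ is
$$
3|P|+\min\{2m+1,\ \dim W+3n_2\}.
$$
The number of functions is $3|P|+|\mathcal B|+3n_2$. Consequently, the rank is constant near $0$ if
$$
\mathcal B\text{ is linearly independent,}\qquad\text{or}\qquad\dim W+3n_2\ge2m+1.\tag{9}
$$

Next subtract the two copies of $w_i-\beta\langle b_i,y\rangle$ for $i\in U$. This transforms $\mathcal B$ into two collections.

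- The first has one form $w_i-\beta\langle b_i,y\rangle$ for each $i\in P$, and possibly $w_0$. These forms are independent modulo forms in $y$.
- The second consists of forms in $y$. They are given by $m-n_0+n_2$ distinct vectors $a_{i\beta}$, by $n_2$ distinct vectors $b_i$ with $i\ge1$, and possibly by $b_0$.

There are three cases.

1. *Case $n_0>2n_2$.* The second collection has at most $m-n_0+2n_2+1\le m$ members, so it is independent. Hence $\mathcal B$ is independent and (9) holds.

2. *Case $n_0\le2n_2$ and $n_2\ge1$.* The second collection has at least $m$ members, so it spans all forms in $y$. Hence $\dim W\ge2m-n_0$, and
$$
\dim W+3n_2\ge2m+n_2\ge2m+1 .
$$
Again (9) holds.

3. *Case $n_0=n_2=0$.* Here $T=T_\rho$ for some $\rho\ne\sigma$. By (2), the blocks have rank $5m$ at every point. By (3), adding $h^\sigma$ never raises the rank. Adding $w_0$ always raises it to $5m+1$. □

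**Verification of the rank conditions in Theorem 4.5.** Write $\alpha=(\alpha_1,\alpha_2,\alpha_3)$, and use the same convention for the other symbols. A listed family contains either all or none of each such triple.

In the system (6), $\alpha$ depends only on $(\gamma,u)$, and $\alpha'$ depends only on $(\gamma',u)$. All other constraint functions are linear. Those from groups $j>3$ do not involve $\gamma,\gamma',u$.

If the family contains neither $\alpha$ nor $\alpha'$, it consists of linear functions. Otherwise, one of the following four cases applies.

1. *The family contains $u$.* Near $0$, the pair $(\alpha,u)$ is a coordinate system in the variables $(\gamma,u)$. So $\alpha$ can be replaced by $\gamma$ without changing the span of the gradients at any nearby point. The same holds for $\alpha'$ and $\gamma'$. The span is therefore constant.

2. *The family omits $u$ and contains exactly one of $\alpha,\alpha'$.* The derivative of that triple with respect to $u$ is invertible near $0$, and no other member depends on $u$. The rank is three plus the rank of the linear members.

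3. *The family omits $u$, contains both $\alpha$ and $\alpha'$, and contains $\gamma$ or $\gamma'$.* Near $0$, both $(\alpha,\alpha',\gamma)$ and $(\alpha,\alpha',\gamma')$ are coordinate systems in the nine variables $(\gamma,\gamma',u)$. The span is again constant.

4. *The family contains both $\alpha$ and $\alpha'$, and omits $u,\gamma,\gamma'$.* Consider the six-dimensional space of directions $(d\gamma,d\gamma',du)$ with $d\gamma'=-d\gamma$. The linear members vanish on it. The derivative of $(\alpha,\alpha')$ is injective on it at $0$, and hence nearby. The rank is six plus the rank of the linear members.

In every case the rank is constant near the origin. □
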